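# Quadratic Performance Limits of Communication-Free Secondary Frequency Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reserve cost of broadcast frequency control is independent of the number of buses $n$. We ask what it costs to use only local frequency measurements, so that the grid is the sole means of coordination. We consider linear swing dynamics with uniform bus parameters and independent white-noise loads, and require that the mean-square energy imbalance over long periods of length $T$ be halved. On every network with bounded degrees and line weights, every local controller costs at least order $n/T^3$, even if it is nonlinear, time-varying or randomized. On tori of dimension $D\le3$ the optimal cost has order $1/T+n/T^{1+D/2}$, and a filtered integrator attains it. Trees behave differently. On trees with bounded degrees and weights, linear time-invariant local controllers without open right half-plane poles cost at least order $n/T^2$. Yet on large complete binary trees with $n^{\varepsilon}\le T\le n^{1/4}$, for any fixed $\varepsilon>0$, a linear periodic controller that relays measurements through the power lines attains the optimal order $n/T^3$.

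## I. Introduction

Secondary frequency control dispatches reserves to cancel the aggregate mismatch between generation and load. Independent load fluctuations largely offset one another, so reacting to each of them separately wastes reserves. Poolla, Simpson-Porco, Monshizadeh and Dörfler [1] quantified this waste by taking the reserve cost as an $\mathcal H_2$ output. They found a size-independent cost for gather-and-broadcast control [2] and a cost proportional to $n$ for feed-forward primal-dual control. Distributed averaging recovers the broadcast cost as its averaging gain tends to infinity.

All three architectures use a communication network. Controllers without one have been studied within fixed families, such as leaky integrators [3] and pure integrators [4], and power flows have been proposed as a substitute for a failed communication link [5]. The known limitations of local feedback in large networks [6], [7] concern the coherence of linear, spatially invariant systems.

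These results do not bound the performance of an arbitrary controller, because a bus can modulate its injection to send messages to its neighbours. Such signaling underlies Witsenhausen's counterexample [8] and the advantage of time-varying feedback in decentralized stabilization [9]. Approximately optimal strategies are known for certain two-controller problems [10], [11], and explicit signaling designs continue to appear [12]. Information relaxations give computable bounds for individual instances [13]. We know of no order-sharp bound over all controllers for a growing power network.

This leaves two questions. What is the least reserve cost when the grid is the only channel? Does deliberate signaling through the grid ever pay?

Our contributions are the following, all for the linear model of [1] with uniform bus parameters. Section III gives a lower bound for arbitrary controllers. It shows that local control has cost at least linear in $n$ whenever degrees and line weights are bounded. Section IV-A gives an exact formula for a filtered integrator, which matches the bound in order on expanders and on tori of dimension $D\neq4$. Section IV-B shows that on binary trees, in a polynomial range of $T$, signaling is order-optimal. There it improves by a factor of order $T$ on every linear time-invariant (LTI) local controller without open right half-plane poles. Section V compares the results, and the Appendix contains the proofs.

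## II. Power Network Modeling and Performance

### A. Power Network Modeling

The network is a connected graph on $n\ge2$ buses with degrees at most $\Delta$ and line weights in $(0,\bar a]$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. In deviations from an equilibrium,

$$\dot\theta=\omega,\qquad m\dot\omega=-d\omega-L\theta+p+b\eta,\qquad \theta(0)=\omega(0)=0. \tag{1}$$

Here $p$ is the reserve injection and $\eta=\dot W$, where $W$ is a standard Brownian motion in $\mathbb R^n$.

**Assumption 1 (Uniform Parameters).** As in [1], the inertia $m$, damping $d$, noise level $b$ and reserve cost coefficient $k$ are positive and the same at every bus.

**Assumption 2 (Information Structure).** The input $p_i(t)$ is a measurable causal function of time, of the frequency paths $(\omega_l)_{l\in I_i}$ for a given set of buses $I_i$, and of a shared random seed independent of $W$. It is locally square integrable in time for all continuous frequency paths, and the closed loop has a weak solution.

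Both assumptions hold throughout. A controller is *local* if $I_i=\{i\}$ for all $i$.

### B. Reserve Cost and Balancing

The reserve cost is

$$J=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t k\|p\|^2\,\mathrm ds .$$

For LTI controllers this is the squared $\mathcal H_2$ norm of [1]. Since $p=0$ is free, a comparison also needs a regulation requirement. The energy imbalance in the $j$th period of length $T$ is

$$\Xi_j=\int_{jT}^{(j+1)T}\mathbf 1^\top(p\,\mathrm dt+b\,\mathrm dW)=\Big[\mathbf 1^\top(m\omega+d\theta)\Big]_{jT}^{(j+1)T}.$$

Apart from the inertial term, it is proportional to the integrated average frequency error. Without control, $\mathbb E\,\Xi_j^2=nb^2T$. We call a controller *$T$-balancing* if

$$\limsup_{N\to\infty}\frac1N\sum_{j=0}^{N-1}\mathbb E\,\Xi_j^2\le\tfrac12nb^2T. \tag{2}$$

Let $J^\star$ be the infimum of $J$ over local $T$-balancing controllers.

The benchmark is the broadcast controller $p=-\mathbf 1\mathbf 1^\top\theta/(nk\tau)$, for which $J=b^2/(2\tau d)$ [1]. Under it, $\mathbf 1^\top(m\omega+d\theta)$ has stationary variance $nb^2(m/d+dk\tau)/2$, and $\mathbb E\,\Xi_j^2$ is at most four times this. For $T\ge8m/d$, the choice $dk\tau=T/8$ is therefore $T$-balancing, with $J=4kb^2/T$.

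## III. Performance Limits of Arbitrary Controllers

Let $S_i$ consist of bus $i$, its neighbours and $I_i$. Choose nonzero vectors $\phi_\alpha\in\mathbb R^n$, finitely many, with $\sum_\alpha\phi_\alpha=\mathbf 1$, and set

$$B_\alpha=\operatorname{supp}\phi_\alpha,\qquad A_\alpha=\{i:S_i\cap B_\alpha\neq\emptyset\}.$$

Thus $A_\alpha$ contains the buses that directly feel or observe $B_\alpha$. Write $\alpha\sim\beta$ if $A_\alpha\cap A_\beta\neq\emptyset$, which includes $\alpha=\beta$. Define the overlap and the volume

$$\chi=\max_\alpha\#\{\beta:\beta\sim\alpha\},\qquad V=\max_\alpha\max\Big\{|A_\alpha|,\ \big(\|\phi_\alpha\|+\tfrac Td\|L\phi_\alpha\|\big)^2\Big\}.$$

**Theorem 3.1 (Performance Limit).** For every such family $(\phi_\alpha)$, every $T$-balancing controller satisfies

$$J\ge\frac{kb^2}{40\,T}\cdot\frac{n}{\chi^2V}. \tag{3}$$

The proof uses two known facts. Quadratic control cost is a relative entropy [14], and locally interacting diffusions form Markov random fields on path space [15]. Deriving fluctuation lower bounds from local structure is also a classical theme in statistical mechanics [16]. The additional step is a cancellation that combines $L\mathbf 1=0$ with the causality and locality of the controller.

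The single vector $\phi=\mathbf 1$ gives $J\ge kb^2/(40T)$, so broadcast is order-optimal among all controllers. For local controllers we can take the coordinate vectors. Then $\chi\le2\Delta^2$, $|A_\alpha|\le\Delta+1$ and $\|L\phi_\alpha\|\le2\Delta\bar a$. Hence $V\le(3\Delta\bar aT/d)^2$ for $T\ge d/\bar a$, which proves the following.

**Corollary 3.2 (Linear Scaling Is Unavoidable).** For $T\ge d/\bar a$,

$$J^\star\ge\frac{kb^2d^2}{1440\,\Delta^6\bar a^2}\cdot\frac{n}{T^3}. \tag{4}$$

The same argument gives the order $n/T^3$ when each bus observes a fixed number of hops around it. The proof of Theorem 3.1 also allows every bus to learn the entire network history at the start of each period. Consequently, a fixed number of nearest-neighbour message rounds per period cannot produce sublinear scaling either.

## IV. Local Controller Performance

### A. $\mathcal H_2$ Performance of Filtered Integral Controllers

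Consider a local integrator followed by a low-pass filter with time constant $\sigma>0$:

$$\sigma\dot p_i=-p_i-\frac d\sigma\int_0^t\omega_i\,\mathrm ds,\qquad p_i(0)=0. \tag{5}$$

**Theorem 4.1 (Filtered Integrator Performance).** The controller (5) has cost

$$J=\frac{kb^2}{2\sigma}\Big(1+\frac{m}{d\sigma}\Big)\sum_{i=1}^n\frac1{(1+\sigma\lambda_i/d)^2}. \tag{6}$$

It is $T$-balancing whenever $m/d\le\sigma\le T/20$.

The overdamped formula for distributed averaging in [1] is a similar sum, with a first power in the denominator. The square in (6) is enough to match Theorem 3.1 on several networks. We write $\asymp$ for equality up to constant factors independent of $n,T,k,b$.

**Theorem 4.2 (Optimal Cost on Tori and Expanders).** Let all line weights equal one and let $T\ge\max\{d,20m/d\}$.

1. On tori $\mathbb Z_N^D$ with $N\ge3$ and $D\le3$,
$$J^\star\asymp\frac{kb^2}T\Big(1+\frac n{T^{D/2}}\Big).$$
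2. On such tori of fixed dimension $D\ge5$, and on bounded-degree graphs with $\lambda_2$ bounded away from zero,
$$J^\star\asymp\frac{kb^2}T\Big(1+\frac n{T^2}\Big).$$

In both cases, (5) with $\sigma=T/20$ attains the stated order.

On these networks, nonlinearity and signaling gain at most a constant factor. The second case also shows that the order in (4) cannot be improved.

### B. Performance on Acyclic Networks

We now turn to trees, the topology assumed in [1]. Let $J^\star_{\rm LTI}$ be the infimum of $J$ over $T$-balancing controllers $p_i=-\kappa_i(s)\omega_i$, started at rest, where each $\kappa_i$ is proper, real-rational and without poles in $\operatorname{Re}s>0$. The $\kappa_i$ may differ between buses and have any order. This class includes pure, leaky and filtered integrators.

**Theorem 4.3 (Time-Invariant Performance on Trees).** On every tree and for every $T>0$,

$$J^\star_{\rm LTI}\ge\frac{kb^2\,n}{50\,\Delta\,T\,(1+20\bar aT/d)}. \tag{7}$$

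This bound exceeds (4) by a factor of order $T$. The next result shows that the gap is real.

**Theorem 4.4 (Signaling Through the Grid).** Fix $m,d$ and $\varepsilon\in(0,1/4]$. On complete binary trees with unit weights, for all sufficiently large $n$ and all $n^\varepsilon\le T\le n^{1/4}$,

$$J^\star\asymp kb^2\frac n{T^3},\qquad J^\star_{\rm LTI}\asymp kb^2\frac n{T^2}.$$

The first order is attained by a local, linear, $T$-periodic controller.

This controller runs gather-and-broadcast over the power lines. On the order of $n/T^2$ buses, all on one level, estimate the imbalance from their own frequencies. Oscillating injections carry the sum of the estimates to the root and back. The same buses then cancel the *net* imbalance. All injections used for signaling are charged in $J$.

## V. Discussion

Table I collects the results, each under the hypotheses of its theorem.

**Table I.** Order of the optimal reserve cost divided by the broadcast cost.

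| Network | LTI local controllers | All local controllers |
|---|---|---|
| Ring | $1+n/T^{1/2}$ | $1+n/T^{1/2}$ |
| Two-dimensional torus | $1+n/T$ | $1+n/T$ |
| Three-dimensional torus | $1+n/T^{3/2}$ | $1+n/T^{3/2}$ |
| Expander | $1+n/T^2$ | $1+n/T^2$ |
| Binary tree, $n^\varepsilon\le T\le n^{1/4}$ | $n/T$ | $n/T^2$ |

The entries can be read as the number of areas that must balance themselves separately. On a low-dimensional torus, an area is the region over which a disturbance diffuses in one period. On a binary tree, diffusion pools about $T$ buses. However, a single bus can sense the average of about $T^2$ buses below it, and the periodic controller exploits this difference.

The lower bounds assume only (2), so they also apply when exact frequency restoration or optimal dispatch is required in addition. The upper bounds address (2) alone. The controller (5) removes constant frequency offsets but does not in general equalize marginal costs. The signaling controller needs a common clock and an exact model, and is meant to identify the optimum rather than to be deployed.

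## VI. Conclusions

In the uniform linear model with bounded degrees and weights, local frequency measurements cannot deliver the size-independent reserve cost of broadcast control at a fixed balancing period. A filtered integrator is order-optimal on expanders and on tori of dimension other than four. On binary trees with $T=n^{1/4}$, signaling improves on the LTI class considered here by a factor of order $n^{1/4}$.

We have not determined the optimal constants, the exact order in dimension four, or whether LTI controllers with unstable poles can evade (7). Heterogeneous bus parameters and nonlinear power flows also remain to be treated.

## Appendix

We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. By scaling, we take $k=b=1$ in all proofs.

### Proof of Theorem 3.1

We use two standard results.

- *Girsanov's theorem* [14]. Suppose $\mathrm dX=u(t,X)\,\mathrm dt+\mathrm dW$, where $u$ is causal and square integrable in time along every continuous path. On a bounded interval, the law of $X$ is then equivalent to Wiener measure, with density $\exp(\int u^\top\mathrm dX-\frac12\int\|u\|^2\mathrm dt)$.
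- *The entropy inequality* of Donsker and Varadhan: $\mathbb E_{\mathbb P}F\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F$ for $\mathbb P$-integrable $F$.

Assume $J<\infty$. Fix a period, condition on the seed and the whole history before it, and relabel the period as $[0,T]$. Until Step 4, all expectations are conditional. Put $U=\mathbb E\int_0^T\|p\|^2\mathrm dt$ and $v=TV$.

Let $\xi(t)=W(t)-W(0)+\int_0^tp\,\mathrm ds$. By (1), $\xi_i$ is a function of the frequency paths in $S_i$. Let $h$ solve $m\ddot h+d\dot h=1$ with $h(0)=\dot h(0)=0$, so that $0\le h\le T/d$. Define

$$g_\alpha(t)=\phi_\alpha+h(t)L\phi_\alpha,\qquad Y_\alpha(t)=\int_0^tg_\alpha^\top\mathrm d\xi .$$

Then $g_\alpha$ is supported in $A_\alpha$, $\|g_\alpha\|^2\le V$ and $\sum_\alpha g_\alpha=\mathbf 1$. In particular $\Xi=\sum_\alpha Y_\alpha(T)$. The response of the swing dynamics, from rest, to the input $g_\alpha$ is $\theta=h\phi_\alpha$, which vanishes outside $B_\alpha$.

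*Step 1: Distant terms.* Fix $t\le T$. Let $\mathbb P$ and $\mathbb Q$ be the laws of $\omega$ on $[0,t]$ with and without control. Girsanov's theorem gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le U/2$. Applied to $X=m\omega$, it also shows that $\mathbb P$ has a density $\prod_if_i$ with respect to a product of Wiener measures, where $f_i$ depends only on the paths in $S_i$.

Let $R_\alpha(t)$ be the conditional expectation of $Y_\alpha(t)$ under $\mathbb P$, given the paths on $[0,t]$ outside $B_\alpha$. Only the factors $f_i$ with $i\in A_\alpha$ involve $B_\alpha$. Hence both $Y_\alpha$ and $R_\alpha$ depend only on the paths in $\bigcup_{i\in A_\alpha}S_i$. This set misses $B_\beta$ when $\beta\not\sim\alpha$. For such pairs, conditioning twice gives

$$\mathbb E\,Y_\alpha Y_\beta=\mathbb E\,R_\alpha Y_\beta=\mathbb E\,R_\alpha R_\beta .$$

Summing over ordered pairs at $t=T$, we obtain

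$$\begin{aligned}\mathbb E\,\Xi^2&=\sum_{\alpha\sim\beta}\mathbb E\,(Y_\alpha Y_\beta-R_\alpha R_\beta)+\mathbb E\Big(\sum_\alpha R_\alpha\Big)^2\\&\ge\sum_{\alpha\sim\beta}\mathbb E\,Y_\alpha Y_\beta-\chi\sum_\alpha\mathbb E\,R_\alpha^2 .\end{aligned}\tag{8}$$

*Step 2: Conditional means.* Greedy colouring splits the indices into at most $\chi$ classes, within which the sets $A_\alpha$ are disjoint. Fix a class $\mathcal C$. By Step 1, the $R_\alpha$ with $\alpha\in\mathcal C$ are functions of the paths outside $\bigcup_{\alpha\in\mathcal C}B_\alpha$.

Under $\mathbb Q$, $\xi$ is a Brownian motion. The $Y_\alpha$, $\alpha\in\mathcal C$, are then independent centred Gaussians of variance at most $v$. The covariance of $Y_\alpha(t)$ with $\omega_i(s)$, $s\le t$, is the response of $\omega_i(s)$ to the input $g_\alpha$, which is zero for $i\notin B_\alpha$. These $Y_\alpha$ are therefore jointly independent of the outside paths. It follows that

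$$F=\frac1v\sum_{\alpha\in\mathcal C}\big(R_\alpha Y_\alpha-\tfrac12R_\alpha^2\big)$$

satisfies $\mathbb E_{\mathbb Q}e^F\le1$. On the other hand, $\mathbb E_{\mathbb P}F=\sum_{\mathcal C}\mathbb E R_\alpha^2/(2v)$. The entropy inequality, summed over the classes, gives

$$\sum_\alpha\mathbb E\,R_\alpha(t)^2\le\chi vU\qquad(0\le t\le T). \tag{9}$$

*Step 3: Nearby terms.* Put $G_\alpha=\sum_{\beta\sim\alpha}g_\beta$. Since $g_\alpha^\top g_\beta=0$ for $\alpha\not\sim\beta$, Itô's formula gives

$$\sum_{\alpha\sim\beta}\mathbb E\,Y_\alpha(T)Y_\beta(T)=nT+2\sum_\alpha\int_0^T\mathbb E\big[Y_\alpha G_\alpha^\top p\big]\mathrm dt. \tag{10}$$

We split $G_\alpha^\top p$ into the buses inside and outside $A_\alpha$. Let $U_\alpha$ be the part of $U$ spent in $A_\alpha$. Each bus lies in at most $\chi$ sets $A_\alpha$, so $\sum|A_\alpha|\le\chi n$ and $\sum U_\alpha\le\chi U$.

Inside $A_\alpha$, every entry of $G_\alpha$ equals one, because all $g_\beta$ that are nonzero there occur in the sum. Moreover $\|Y_\alpha(t)\|_{L^2}\le\sqrt v(1+\sqrt{U_\alpha})$. These buses contribute to the sum on the right of (10) at most, in absolute value,

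$$\sum_\alpha\sqrt v\,(1+\sqrt{U_\alpha})\sqrt{|A_\alpha|TU_\alpha}\le\chi\sqrt{nTvU}+\chi vU .$$

For $i\notin A_\alpha$, the input $p_i(t)$ is a function of the paths on $[0,t]$ outside $B_\alpha$. We may thus replace $Y_\alpha(t)$ by $R_\alpha(t)$. Write $p_A$ for the restriction of $p$ to $A$. By Cauchy–Schwarz and (9), these buses contribute at most

$$\sqrt V\int_0^T\sum_{\alpha\sim\beta}\|R_\alpha\|_{L^2}\|p_{A_\beta}\|_{L^2}\,\mathrm dt\le\sqrt V\,\chi\sqrt{\chi vU}\,\sqrt{\chi TU}=\chi^2vU .$$

*Step 4: Averaging.* With $y=\chi^2VU/n$, the bounds above yield

$$\mathbb E\,\Xi^2\ge nT\,(1-2\sqrt y-5y).$$

The right side is convex and decreasing in $y$. By Jensen's inequality, the bound survives averaging over the seed, the history and the periods. At $y=1/40$ the bracket exceeds $1/2$. Thus (2) forces the long-run average of $y$ to be at least $1/40$, which is (3). ∎

### Proof of Theorem 4.1

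Diagonalize $L$. For the mode $\lambda$, put $z=\sigma s$, $x=\sigma\lambda/d$ and $\epsilon=m/(d\sigma)$. The transfer function from $\eta$ to $p$ is $-1/Q(z)$, where

$$Q(z)=\epsilon z^3+(1+\epsilon)z^2+(1+x)z+(1+x)=:\textstyle\sum_ra_rz^r .$$

This cubic is Hurwitz because $a_1a_2-a_0a_3=1+x>0$. The standard formula for a stable third-order system is

$$\Big\|\frac{c_2z^2+c_1z+c_0}{Q(z)}\Big\|_{\mathcal H_2}^2=\frac{c_2^2a_0a_1+(c_1^2-2c_0c_2)a_0a_3+c_0^2a_2a_3}{2a_0a_3(a_1a_2-a_0a_3)} .$$

It gives $\|1/Q\|^2_{\mathcal H_2}=(1+\epsilon)/(2(1+x)^2)$. Returning to the variable $s$ divides this by $\sigma$, and summing over modes proves (6).

In the zero mode, the transfer function from $\eta$ to $m\omega+d\theta$ is $\sigma(1+\epsilon z)(1+z)/Q(z)$. The same formula gives the stationary variance $\sigma(1+\epsilon+\epsilon^2/2)$, which is at most $5\sigma/2$ for $\epsilon\le1$. Hence $\mathbb E\,\Xi_j^2\le10n\sigma\le nT/2$. ∎

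### Proof of Theorem 4.2

Section III provides lower bounds of orders $1/T$ and $n/T^3$. For the remaining one, put $r=\sqrt{T/d}\ge1$ and $M=\lfloor N/r\rfloor$. If $M<3$, then $n\le(3r)^D$ and the bound of order $1/T$ suffices.

Otherwise, fix a smooth $\varrho$ supported in $(-1,1)$ whose integer translates sum to one. With $\ell=N/M\in[r,2r]$, take the periodized functions

$$\phi_\alpha(x)=\prod_{l=1}^D\varrho(x_l/\ell-\alpha_l),\qquad\alpha\in\mathbb Z_M^D .$$

Then $\chi=O(1)$, $|A_\alpha|=O(r^D)$, and the entries of $L\phi_\alpha$ are $O(r^{-2})$. So $V=O(r^D)$, and (3) has order $n/T^{1+D/2}$.

For the upper bounds, use (6). The eigenvalue of the torus with wave vector $\kappa\in\mathbb Z^D\cap(-N/2,N/2]^D$ is at least $16\|\kappa\|^2/N^2$. The sum in (6) is therefore at most

$$1+C\sum_{l=1}^N\frac{l^{D-1}}{(1+cTl^2/N^2)^2}.$$

This is $O(1+n/T^{D/2})$ for $D\le3$ and $O(1+n/T^2)$ for $D\ge5$. The latter bound is immediate if $\lambda_2$ is bounded away from zero. ∎

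### Proof of Theorem 4.3

Put $z(s)=ms^2+ds$ and $C(s)=\operatorname{diag}(s\kappa_i(s))$. Let $G=(zI+L)^{-1}$ and $X=(zI+L+C)^{-1}$, so that $X=G(I-CX)$. The transfer matrix from $\eta$ to $p$ is $-CX$.

If $J<\infty$, then $CX$, and hence $X$, has no pole in $\operatorname{Re}s>0$. For real $s>0$, the symmetric matrix $zI+L+C$ is thus continuous and nonsingular. It is positive definite for large $s$, and therefore for all $s>0$. Its off-diagonal entries are nonpositive, so it is a Stieltjes matrix and $X(s)$ is entrywise nonnegative.

From now on, evaluate all matrices at $s=1/T$. By Cauchy–Schwarz, any $\Phi\in\mathcal H_2$ satisfies $\|\Phi(1/T)\|_F^2\le\frac T2\|\Phi\|_{\mathcal H_2}^2$. This gives

$$J\ge\tfrac2T\|CX\|_F^2. \tag{11}$$

The variances $\mathbb E\,\Xi_j^2$ increase to the squared $\mathcal H_2$ norm of $s^{-1}(1-e^{-sT})\,z(s)\mathbf 1^\top X(s)$. The same inequality and (2) give $\|zX\mathbf 1\|^2\le n/(4(1-e^{-1})^2)$. Hence $z\mathbf 1^\top X\mathbf 1\le0.8n$.

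Let $r=\lceil20\bar a/z\rceil\le1+20\bar aT/d$. Root the tree and repeatedly remove a minimal descendant subtree with at least $r$ buses, keeping any remainder as a last part. This partitions the buses into sets $B$ of size at most $\Delta r$ and cuts at most $n/r$ lines. Therefore

$$\sum_B\mathbf 1_B^\top L\mathbf 1_B\le2\bar an/r\le0.1\,nz .$$

Using the nonnegativity of $X$ and $I-L/z\preceq zG\preceq I$, we obtain

$$\begin{aligned}0.8n\ge\sum_Bz\mathbf 1_B^\top X\mathbf 1_B&\ge\sum_B\Big(|B|-\frac{\mathbf 1_B^\top L\mathbf 1_B}z-\sqrt{|B|}\,\|CX\mathbf 1_B\|\Big)\\&\ge0.9n-\sqrt{n\Delta r}\,\|CX\|_F .\end{aligned}$$

The last step uses the orthonormality of the vectors $\mathbf 1_B/\sqrt{|B|}$ and $\sum|B|^2\le n\Delta r$. Thus $\|CX\|_F^2\ge n/(100\Delta r)$, and (11) gives (7). ∎

### Proof of Theorem 4.4

The lower bounds are (4) and (7), so only the upper bounds remain. We will fix constants $\delta\le1$ and $\mu\ge1$ at the end. The constants $C,c>0$ do not depend on $n,T,\delta,\mu$, and $n$ is taken large after $\delta,\mu$ are fixed. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$.

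*Step 1: Spectrum of the tree.* The levels are $0,\dots,H$, with $n=2^{H+1}-1$, and $\|L\|\le6$. Let $\Pi_\ell$ restrict a vector to level $\ell$, and let $\rho_\ell$ be the positive constant unit vector on that level. Given $f\in\mathbb R^n$, let $e_\ell$ be the Euclidean norm of its differences along the lines between levels $\ell$ and $\ell+1$. Then

$$\big|\sqrt2\,\|\Pi_\ell f\|-\|\Pi_{\ell+1}f\|\big|\le e_\ell,\qquad\sum_\ell e_\ell^2=f^\top Lf. \tag{12}$$

If $f$ vanishes on levels $0,\dots,\ell$, iterating (12) gives $\|f\|^2\le2^{H+1-\ell}f^\top Lf$. These vectors have codimension $2^{\ell+1}-1$, so the min-max principle gives $\lambda_i\ge i/(8n)$ for $i\ge2$. Substituting in (6) proves $J^\star_{\rm LTI}=O(n/T^2)$.

Choose $q$ such that $\nu=2^{H-q}\in(\delta T^2/2,\delta T^2]$. With $c_0=(\sqrt2-1)^2$, (12) also gives

$$\|\Pi_qf\|\le\nu^{-1/2}\|f\|+\sqrt{f^\top Lf},\qquad f^\top Lf\ge c_0\|f\|^2\ \text{ if }\Pi_Hf=0. \tag{13}$$

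Let $\mathcal U$ be the $L$-invariant space of vectors that are constant on each level of each subtree rooted at level $q$. Vectors orthogonal to $\mathcal U$ vanish on level $q$. On the span of the $2^q$ subtree indicators, $f^\top Lf\le\|f\|^2/\nu$. The condition $\Pi_Hf=0$ has codimension $2^q$ in $\mathcal U$. Hence $L$ has $2^q$ *slow* eigenvalues on $\mathcal U$, lying in $[0,1/\nu]$, and the remaining *fast* ones are at least $c_0$. By (13),

$$\|\Pi_qf\|\le2\nu^{-1/2}\|f\|\quad\text{on the slow subspace}. \tag{14}$$

Call a vector *radial* if it is constant on every level. The radial subspace is also $L$-invariant, and by (13) its only eigenvalue below $c_0$ is zero. So the nonzero slow modes are orthogonal to all radial vectors.

*Step 2: The links.* Let $\Lambda=T/(20q)$, which exceeds $n^{\varepsilon/2}$ for large $n$. Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$, and define the pulse

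$$w(t)=\sqrt{2/\Lambda}\;\psi(t/\Lambda)\cos\Omega t .$$

The modal transfer function from injection to frequency is $G_\lambda(s)=s/(ms^2+ds+\lambda)$. On the imaginary axis, $|G_\lambda|\le1/d$. Let $F(\lambda)$ be the integral of $w$ against the response of $G_\lambda$ to $w$. By Plancherel's theorem, as $\Lambda\to\infty$, uniformly for $\lambda\in[0,6]$,

$$F(\lambda)\to\frac d{d^2+(m\Omega-\lambda/\Omega)^2}=c_1+c_2\big(\lambda+O(\Omega^{-2})\big),$$

where $c_1,c_2>0$ depend only on $m,d,\Omega$. Fix $\Omega$ large. For large $n$ we then have $F(L)=c_1I+c_2(L+E)$ with $\|E\|\le10^{-3}$.

Put $\ell_r=|q-r|$ for $0\le r\le2q$, so that $r$ indexes a trip to the root and back. The block of $L$ from level $\ell_{r-1}$ to level $\ell_r$ has norm $\sqrt2$ and maps $\rho_{\ell_{r-1}}$ to $-\sqrt2\rho_{\ell_r}$. Since $F(L)$ preserves the radial subspace and its complement, we can write

$$\Pi_{\ell_r}F(L)\Pi_{\ell_{r-1}}^\top=\gamma_r\Gamma_r,$$

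where $|\gamma_r|\ge c$ and

$$\|\Gamma_r\|\le1.01,\qquad\Gamma_r\rho_{\ell_{r-1}}=\rho_{\ell_r},\qquad\Gamma_r^\top\rho_{\ell_r}=\rho_{\ell_{r-1}}. \tag{15}$$

*Step 3: The controller.* Fix $\varphi\in C_c^\infty(0.1,0.8)$ with $0\le\varphi\le1$ and $\int_0^1(1-\varphi)^2\le0.36$. Set $\beta=\sqrt{nT/2^q}\le\sqrt{2\nu T}$ and

$$\mu_r^2=\mu^2(3/2)^r\quad(1\le r\le q),\qquad\mu_r^2=\mu^2\,2^q(3/4)^{2q-r}\quad(q<r\le2q).$$

Each period has three phases, with time measured from the start of the period.

1. *Sense.* Level $q$ stores $x^0=(d\beta/T)\int\varphi(t/T)\,\Pi_q\omega\,\mathrm dt$.
2. *Relay.* Divide $[0.8T,0.9T]$ into $2q$ slots of length $\Lambda$, and shift $w$ to each slot. In slot $r$, level $\ell_{r-1}$ injects $\mu_rw\,x^{r-1}$, and level $\ell_r$ stores $x^r=(\mu_r\gamma_r)^{-1}\int w\,\Pi_{\ell_r}\omega\,\mathrm dt$.
3. *Actuate.* On $[0.9T,T]$, level $q$ injects $-(10\beta/T)\,x^{2q}$.

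All other injections are zero. Every operation is componentwise, so the controller is local, linear and $T$-periodic.

*Step 4: Noise.* By superposition, $\omega$ is the sum of the response to $\eta$ and the response to $p$. Let $\zeta^r$ be the part of $x^r$ due to the former. Since $|G_\lambda|\le1/d$,

$$\operatorname{Cov}\zeta^r\preceq C\mu_r^{-2}I\qquad(r\ge1).$$

The noise-driven integral $\int\varphi(t/T)\,\omega\,\mathrm dt$ has variance at most $T/d^2$ in any mode. In a fast mode its variance is at most $C/T$, because there $|G_\lambda(s)|\le C|s|$ on the imaginary axis. With (14), this gives

$$\operatorname{Cov}\zeta^0\preceq C\,\frac{\nu}{T}\Big(\frac T\nu+\frac1T\Big)I\preceq CI .$$

The vector $\Pi_q^\top\rho_q$ equals $2^{q/2}\mathbf 1/n$ plus a fast vector of norm at most one. The fast part contributes at most $C\sqrt\nu/T\le C\sqrt\delta$ to $\|\rho_q^\top\zeta^0\|_{L^2}$. For the constant part, sum (1) over the buses with $p=0$ and integrate by parts against $\varphi(t/T)$. This yields

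$$\Big\|\rho_q^\top\zeta^0-\frac1{\sqrt{nT}}\int\varphi(t/T)\,\mathbf 1^\top\mathrm dW\Big\|_{L^2}\le C\sqrt\delta+\frac CT. \tag{16}$$

*Step 5: Interference.* Use the state $(L^{1/2}\theta,\sqrt m\,\omega)\in\mathbf 1^\perp\times\mathbb R^n$, with state matrix $\mathcal A$. Mode by mode, $\|\mathcal A\|$ is bounded in terms of $m,d$, and $\|e^{\mathcal At}\|\le Ce^{-ct/n}$ because $\lambda_2\ge1/(4n)$. We may assume that $\Omega\ge\|\mathcal A\|+1$. Repeated integration by parts against $e^{(\pm\mathrm i\Omega I\pm\mathcal A)t}$ then shows that

$$\int_0^\Lambda w(t)e^{\mathcal A(\Lambda-t)}\mathrm dt,\qquad\int_0^\Lambda w(t)e^{\mathcal At}\mathrm dt$$

are $O(\Lambda^{-K})$ for every $K$, and hence negligible. The same holds for $\int w$.

Thus a pulse leaves a negligible state after its slot, and a relay reading responds negligibly to the state at the start of its slot. All gains are polynomially bounded in $n$. These couplings therefore remain negligible in operator norm when summed over all slots and past periods.

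The only other unintended coupling runs from the actuation in period $j-i$ to the sensing in period $j$, for $i\ge1$. The time lag is at least $iT/10$. The fast modes and the zero mode have impulse responses $O(e^{-ct})$, so their total effect is negligible. A nonzero slow mode is overdamped, with impulse response bounded by

$$C(\lambda e^{-c\lambda t}+e^{-ct})\le C't^{-1}e^{-c't/n}.$$

Let $N_i$ be the coupling through these modes. By (14),

$$\|N_i\|\le C\,\frac{\beta^2}{\nu}\cdot\frac{e^{-ci/n}}{iT},\qquad\text{so}\qquad\sum_{i\ge1}\|N_i\|\le C\log n .$$

By Step 1, $\rho_q^\top N_i=0$. Up to negligible couplings, the stored values in period $j$ therefore obey

$$x_j^0=\zeta_j^0+\sum_{i=1}^{j}N_i\,x_{j-i}^{2q},\qquad x_j^r=\Gamma_rx_j^{r-1}+\zeta_j^r. \tag{17}$$

The root level is one-dimensional, so (15) gives $\Gamma_q\cdots\Gamma_1=\rho_q^\top$. Hence $\Gamma_q\cdots\Gamma_1N_i=0$.

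Write (17) as $x=\mathcal Mx+\zeta$ on sequences with norm $\sup_{j,r}\|x_j^r\|_{L^2}$. The last identity makes $\mathcal M$ nilpotent: a nonzero product of couplings contains at most one $N_i$ and at most $3q$ factors $\Gamma_r$. So $(I-\mathcal M)^{-1}$ has norm polynomial in $n$, as does $\zeta$. By a Neumann series, restoring the negligible couplings gives a bounded solution that differs negligibly from that of (17). By causality it is the closed-loop solution. It therefore suffices to analyse (17).

*Step 6: Cost and imbalance.* On the way to the root, $x^r$ has dimension $2^{q-r}$, and on the way back it has dimension $2^{r-q}$. Note that $\sum_r1/\mu_r\le C/\mu$. By (15) and Step 4, the root value satisfies $\|x^q\|_{L^2}\le C$, and it travels back with gain exactly one. For $r>q$,

$$\mathbb E\|\zeta^r\|^2\le C\,2^{r-q}\mu_r^{-2}\le C(2/3)^{2q-r}.$$

This noise is subsequently amplified by at most $1.01^{2q-r}$ in norm. Summing the geometric series gives $\|x^r\|_{L^2}\le C$ for all $r\ge q$.

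The feedback term in (17) thus has $L^2$ norm at most $C\log n$. Combining this with the covariance bounds of Step 4 gives

$$\mathbb E\|x^r\|^2\le C\,1.01^{2r}\big(2^{q-r}+\log^2n\big)\qquad(r\le q).$$

The expected value of $\int\|p\|^2\mathrm dt$ over one period is therefore at most

$$C\mu^2\sum_{r=1}^q1.54^r\big(2^{q-r}+\log^2n\big)+C\mu^22^q+C\beta^2/T=O(2^q+\nu).$$

The three terms account for gathering, broadcasting and actuation, and we used $2^q\ge\sqrt n/2$ to absorb the logarithm. Now $2^q\le2n/(\delta T^2)$ and $\nu\le T^2\le n/T^2$. Dividing by $T$ gives $J=O(n/T^3)$.

Finally, the pulses inject negligible net energy, while the actuation injects $-\sqrt{nT}\,\rho_q^\top x^{2q}$. By (15) and (17),

$$\rho_q^\top x^{2q}=\rho_q^\top\zeta^0+\sum_{r=1}^{2q}\rho_{\ell_r}^\top\zeta^r .$$

Together with (16), this gives, uniformly in $j$,

$$\frac{\|\Xi_j\|_{L^2}}{\sqrt{nT}}\le0.6+C\sqrt\delta+\frac C\mu+o(1).$$

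Fix $\delta$ small and $\mu$ large. For large $n$ the right side is below $1/\sqrt2$, so the controller is $T$-balancing. ∎
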